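# BOUNDED PARTIAL DERIVATIVES SUFFICE: MINIMAX THEORY OF FRÉCHET-HÖLDER OPERATORS BEYOND HILBERT NORMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fréchet-Hölder smoothness of an operator depends on the norm in which input perturbations are measured. For the Hilbert norm, β-smooth operators with α-Sobolev inputs are learned at the rate $(\log n)^{-2\alpha\beta}$, as a covering of the input set by Taylor patches predicts. We determine the minimax rate for norms of $\ell^p$ and $L^p$ type with $1\le p\le2$, and show that the covering prediction fails exactly when $p<\min\{\beta,2\}$. Our bounds match up to constants, except on one critical line, where they match in the exponent. In particular, bounds on the individual partial derivatives give the full Hilbert rate if and only if $\beta\ge2$. The gain over the covering prediction comes from smoothness at inputs that never occur, and it vanishes when smoothness is assumed only on the input set. In $L^1$, even compactness is unnecessary: for $\beta>1$, uniform learning on a bounded set is possible if and only if the set is uniformly integrable.

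## 1 INTRODUCTION

Operator learning estimates a map between function spaces from input-output pairs. Its guarantees depend on the regularity $\alpha$ of the inputs and the smoothness $\beta$ of the operator. Anonymous (2026) recently showed that Transformers acting on basis coefficients learn Fréchet-Hölder operators on a Hilbert space at the rate $(\log n)^{-2\alpha\beta}$, up to a power of $\log\log n$, and that no estimator has a better exponent.

Smoothness in the Hilbert norm is a strong requirement. Even $x\mapsto\tanh\circ x$ fails to be Fréchet differentiable on $L^2$, although its partial derivatives of each order in the Fourier coefficients are uniformly bounded. The Hilbert norm also enters both halves of that analysis. The upper bound measures the Euclidean diameter of a grid cell, and the lower bound uses smooth functions of $\|x\|^2$ as bumps. This raises three questions.

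**Q1.** Does the rate survive when only the individual partial derivatives are bounded?

**Q2.** For other norms, is the rate determined by the metric entropy of the input set?

**Q3.** Must the input set be compact at all?

The usual arguments do not settle these questions. Bounded partial derivatives amount to smoothness in the $\ell^1$ norm. Covering a Sobolev ball in that norm gives only the rate $(\log n)^{-2\beta(\alpha-1/2)}$. The usual lower bound cannot confirm this rate, because $\ell^1$ carries no smooth bump functions.

We keep the sampling model and the input distributions of Anonymous (2026) and vary the norm. Our contributions are the following.

1. **Approximation analysis.** Suppose that $e^k$ points cover the Sobolev ball to radius of order $k^{-a}$. We approximate β-smooth operators with complexity $e^{Ck}$ and error $k^{-\beta\theta}$, where the explicit exponent $\theta$ exceeds $a$ exactly when $p<\min\{\beta,2\}$ (Theorem 1).

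2. **Minimax rate.** The minimax risk is of order $(\log n)^{-2\beta\theta}$ off a critical line, and has this exponent on it (Theorems 2 and 3). The exponent has phase transitions at $\beta=p$, at $\beta=2$, and at a critical input regularity.

3. **Source of the gain.** If the derivative bounds hold only on the input set, the exponent drops from $\theta$ to $a$ (Theorem 4).

4. **Learning without compactness.** On the unit ball of $L^2$, whose metric entropy in $L^1$ is infinite, operators that are β-smooth on $L^1$ with $\beta>1$ have minimax risk of order $(\log n)^{-\min\{\beta,2\beta-2\}}$. We also characterize the bounded subsets of $L^1$ on which such operators can be learned (Theorem 5).

### 1.1 Related work

**Theory of operator learning.** For Lipschitz and Hölder targets, Meister (2016) and Lanthaler (2024) derive statistical and bit-complexity bounds from the entropy of the inputs. For differentiable operators on Banach spaces, Kovachki et al. (2024) and Lanthaler & Stuart (2026) prove logarithmic lower bounds without matching exponents. Cheng et al. (2026) give upper bounds for differentiable operators. Adcock et al. (2025) and Liu (2026) study a fixed product input law on a Hilbert space, whereas we take the worst case over input laws. The closest statistical result is that of Anonymous (2026), which is our case $p=2$.

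**Functions with bounded partial derivatives.** The closest approximation result is due to Krieg (2019). On $[0,1]^d$, recovering a function with bounded partial derivatives up to an even order $\beta$ from $m^d$ values has error of order $(\sqrt d/m)^\beta$ for large $m$, instead of $(d/m)^\beta$. For odd orders, his bounds differ by a power of $d$. Our answer to Q1 is an infinite-dimensional form of this square-root gain. We obtain it for every real $\beta\ge2$ by working on the whole space, and we make no claim about his problem on the cube. We must also handle far more than $\log n$ coordinates, which rules out full grids.

**Smoothness in Banach spaces.** Obstructions to smooth bumps on $\ell^p$ go back to Kurzweil (1954) and Bonic & Frampton (1966). Choi et al. (2013) extend the Dunford-Pettis property to smooth mappings, a qualitative relative of Theorem 5. Our low-regularity phase resembles the small-smoothness effect for linear approximation widths (Kashin, 1981; Gluskin, 1983).

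**Techniques.** We use Lindeberg's replacement argument (see Chatterjee, 2006) and random sparsification in the manner of Maurey (Pisier, 1981). Removing Gaussian bias by a Neumann series appears in Koltchinskii & Zhilova (2021). Their remainder involves the norm of the noise, which is too large here, and Lemma 3 modifies the series to avoid it. Treating an intermediate band of coordinates by a Taylor polynomial follows Anonymous (2026).

## 2 PROBLEM SETUP

Let $\mathcal X$ and $\mathcal Y\neq\{0\}$ be separable Hilbert spaces. Fix an orthonormal basis $(\phi_i)_{i\ge1}$ of $\mathcal X$, write $x_i=\langle x,\phi_i\rangle$, and for $\alpha>0$ set

$$\|x\|_{\mathcal X^\alpha}^2=\sum_i i^{2\alpha}x_i^2,\qquad \Omega_R^\alpha=\{x:\|x\|_{\mathcal X^\alpha}\le R\}.$$

The class $\mathcal P_\alpha(\kappa)$ consists of the laws $\nu$ with $\mathbb E_\nu\exp(\|x\|_{\mathcal X^\alpha}/\kappa)\le2$. Up to re-indexing and constant factors, these are the definitions of Anonymous (2026). We write $\mathcal P(\Omega)$ for the set of all laws on $\Omega$.

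Let $I_j=\{i:2^j\le i<2^{j+1}\}$ for $j\ge0$. Fix $p\in[1,2]$, $\tau\in\mathbb R$, and a norm on the span of the $\phi_i$ such that, for some $c_{\mathcal E}>0$,

$$c_{\mathcal E}\sup_j2^{-j\tau}\|(x_i)_{i\in I_j}\|_p\le\|x\|_{\mathcal E}\le\sum_j2^{-j\tau}\|(x_i)_{i\in I_j}\|_p.\tag{1}$$

Let $\mathcal E$ be the completion. We assume that

$$a:=\alpha+\tau+\tfrac12-\tfrac1p>0.$$

Then $\Omega_R^\alpha$ embeds compactly in $\mathcal E$, with entropy numbers of order $k^{-a}$.

**Definition 1 (Fréchet-Hölder class).** Let $s$ be the largest integer strictly below $\beta>0$. The class $\mathcal H^\beta(\mathcal E,\mathcal Y;B_0)$ consists of the $s$ times Fréchet differentiable maps $\Psi:\mathcal E\to\mathcal Y$ such that, for all $x,x'\in\mathcal E$,

$$\max_{0\le l\le s}\|\mathcal D^l\Psi(x)\|\le B_0,\qquad\|\mathcal D^s\Psi(x)-\mathcal D^s\Psi(x')\|\le B_0\|x-x'\|_{\mathcal E}^{\beta-s}.$$

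The multilinear norms are those induced by $\mathcal E$. We abbreviate the class to $\mathcal H^\beta(\mathcal E)$.

**Remark 1.** There are two main examples.

* The $\ell^p$ norm of the coefficients has $\tau=0$. For $p=2$ it gives the Hilbert class. A multilinear map on $\ell^1$ has norm equal to its supremum over tuples of basis vectors, so for $p=1$ Definition 1 constrains each partial derivative separately.
* A constant multiple of the $L^p$ norm on a torus satisfies (1) for a periodized, compactly supported wavelet basis ordered by scale. Here $\tau=1/p-1/2$ and $a=\alpha$.

Let $q=\max\{p,\min\{\beta,2\}\}$, and write $1/p'=1-1/p$ and $1/q'=1-1/q$. Our exponent is

$$\theta=\begin{cases}a+1/p-1/q,&a\ge1/p',\\ a\,p'/q',&a<1/p'.\end{cases}\tag{2}$$

It is continuous in $a$ and satisfies $a\le\theta\le a+1/p-1/q$. We call the parameters *critical* if $q>p$ and $a=1/p'$. This never happens for $p=1$ or $p=2$, where $\theta$ takes the following values.

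| Norm | $a$ | $\theta$ for $\beta\le1$ | $\theta$ for $1<\beta<2$ | $\theta$ for $\beta\ge2$ |
|---|---|---|---|---|
| Hilbert | $\alpha$ | $\alpha$ | $\alpha$ | $\alpha$ |
| $\ell^1$ | $\alpha-\frac12$ | $\alpha-\frac12$ | $\alpha+\frac12-\frac1\beta$ | $\alpha$ |
| $L^1$ | $\alpha$ | $\alpha$ | $\alpha+1-\frac1\beta$ | $\alpha+\frac12$ |

## 3 APPROXIMATION ERROR ANALYSIS

We approximate every operator in the class by a linear image of one feature map. The norms of the features and of the linear map measure the complexity.

**Theorem 1 (Main approximation result).** *Suppose that the parameters are not critical. There are constants $C$ and $C_1$, depending only on $(a,p,\beta)$, with the following property. For each $k\ge2$ there are a separable Hilbert space $\mathcal F_k$ and a Borel map $\Phi_k:\Omega_1^\alpha\to\mathcal F_k$ with $\sup\|\Phi_k\|\le e^{C_1k}$. For every $\Psi\in\mathcal H^\beta(\mathcal E)$ and $R\ge1$, some Hilbert-Schmidt operator $W:\mathcal F_k\to\mathcal Y$ satisfies*

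$$\|W\|_{\rm HS}\le B_0R^\beta e^{C_1k},\qquad\sup_{x\in\Omega_R^\alpha}\|W\Phi_k(x/R)-\Psi(x)\|\le CB_0(Rk^{-\theta})^\beta.$$

The proof is in Appendix B. We add independent centered noise to the coefficients of $x$ and use the density of the noisy input as a feature. The bias accumulates one coordinate at a time, so it is governed by the $\ell^q$ size of the noise. This can be far smaller than its norm in $\mathcal E$.

The exponent also determines how many bits are needed to describe a smooth functional, whatever the architecture.

**Corollary 1 (Description length).** *Let $\mathcal N(\epsilon)$ be the covering number of $\mathcal H^\beta(\mathcal E,\mathbb R;1)$ in the supremum norm over $\Omega_1^\alpha$. For noncritical parameters, $\log\log\mathcal N(\epsilon)\asymp\epsilon^{-1/(\beta\theta)}$ as $\epsilon\to0$.*

## 4 GENERALIZATION ERROR ANALYSIS

### 4.1 Generalization error upper and lower bounds

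We observe $n$ independent copies of $(x,y)$, where $x\sim\nu$ and $y=\Psi_0(x)+\varepsilon$. The noise is centered, independent of $x$, and has a finite second moment. Define

$$\mathcal R_n(\mathcal H,\mathcal P)=\inf_{\hat\Psi}\sup_{\Psi_0\in\mathcal H,\ \nu\in\mathcal P}\mathbb E\|\hat\Psi-\Psi_0\|_{L^2(\nu)}^2,$$

where the infimum is over measurable estimators. Our upper bounds depend on the noise only through its second moment. Our lower bounds hold for every noise law, including $\varepsilon=0$.

**Theorem 2 (Upper bound).** *For noncritical parameters, a kernel ridge estimator $\hat\Psi_n$ satisfies, for all large $n$,*

$$\sup_{\Psi_0\in\mathcal H^\beta(\mathcal E),\ \nu\in\mathcal P_\alpha(\kappa)}\mathbb E\|\hat\Psi_n-\Psi_0\|_{L^2(\nu)}^2\le C(\log n)^{-2\beta\theta}.$$

*For critical parameters, this holds with $\theta$ replaced by any smaller number.*

**Theorem 3 (Minimax lower bound).** *For all parameters and all large $n$,*

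$$\mathcal R_n(\mathcal H^\beta(\mathcal E),\mathcal P_\alpha(\kappa))\ge c(\log n)^{-2\beta\theta}.$$

*The same holds with $\mathcal P(\Omega_R^\alpha)$ in place of $\mathcal P_\alpha(\kappa)$, for every $R>0$.*

The proofs are in Appendices C and D. The $\ell^1$ row of the table answers Q1: for $\alpha>1/2$, bounded partial derivatives give the rate $(\log n)^{-2\alpha\beta}$ if and only if $\beta\ge2$. The $L^1$ row answers Q2. The Sobolev ball has entropy numbers of the same order in $L^1$ and $L^2$, yet the two minimax exponents differ for every $\beta>1$.

The upper bound needs no decay of the output coefficients, and the lower bound uses a single output direction. Both therefore remain valid under the output constraint of Anonymous (2026). For $p=2$, Theorem 2 recovers the rate of that paper without its $\log\log n$ factor, using a different estimator.

### 4.2 Setting of smoothness on the input set only

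Definition 1 constrains $\Psi$ on all of $\mathcal E$, although the inputs occupy a very thin subset. Fix $R>0$. Let $\mathcal H^\beta_{\rm loc}$ consist of the $s$ times continuously differentiable maps $\mathcal E\to\mathcal Y$ that satisfy the bounds of Definition 1 for $x,x'\in\Omega_R^\alpha$.

**Theorem 4 (Local smoothness).** *For all parameters, $\mathcal R_n(\mathcal H^\beta_{\rm loc},\mathcal P(\Omega_R^\alpha))\asymp(\log n)^{-2\beta a}$.*

The covering prediction is thus correct for the local class. When $p<\min\{\beta,2\}$, derivative bounds at points that are never observed or tested improve the exponent from $a$ to $\theta$. For the Hilbert norm they leave it unchanged.

### 4.3 Setting of non-compact inputs

In the $L^1$ row of the table, $\theta$ stays positive as $\alpha\to0$ when $\beta>1$. This suggests dropping Sobolev regularity altogether. Write $L^p=L^p[0,1]$, and let $\Omega^0$ be the unit ball of $L^2$. It is not compact in any $L^p$.

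**Theorem 5 (Learning without compactness).**

*(i) If $\beta>1$, then*

$$\mathcal R_n(\mathcal H^\beta(L^1),\mathcal P(\Omega^0))\asymp(\log n)^{-\min\{\beta,\,2\beta-2\}}.$$

*For every other pair $p\in[1,2]$ and $\beta>0$, the risk $\mathcal R_n(\mathcal H^\beta(L^p),\mathcal P(\Omega^0))$ is bounded away from zero.*

*(ii) Let $\beta>1$, and let $\Omega\subset L^1$ be a nonempty bounded Borel set. Then $\mathcal R_n(\mathcal H^\beta(L^1),\mathcal P(\Omega))\to0$ if and only if $\Omega$ is uniformly integrable.*

For $\beta>2$, the optimal estimator in (i) is ridge regression with the softmax kernel $\exp(k\langle x,x'\rangle)$, where $k\asymp\log n$. Theorems 4 and 5 are proved in Appendix E.

## 5 CONCLUSIONS

We determined the minimax exponent of Fréchet-Hölder operator learning for norms of $\ell^p$ and $L^p$ type with $1\le p\le2$. It depends on the smoothness of the norm as well as on the entropy of the inputs. From order two on, bounded partial derivatives give the same rate as Hilbert smoothness, and in $L^1$ uniform integrability replaces compactness.

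On the critical line we identify the exponent but not the exact order. Our upper bounds concern kernel ridge regression, and we have not analyzed least-squares Transformers on these classes.

## A SUPPORTING FACTS

Constants $c,C>0$ depend only on the fixed parameters and may change from line to line. Every $\Psi\in\mathcal H^\beta(\mathcal E)$ is $(\beta\wedge1)$-Hölder with constant $B_0$. Taylor's formula gives

$$\Big\|\Psi(x+y)-\sum_{l=0}^s\frac1{l!}\mathcal D^l\Psi(x)[y^l]\Big\|\le B_0\|y\|_{\mathcal E}^\beta,\tag{3}$$

using the bounds of Definition 1 only on the segment from $x$ to $x+y$.

For $i\in I_j$, put $e_i=2^{j\tau}\phi_i$ and $u_i=2^{-j\tau}x_i$. Then $x=\sum_iu_ie_i$ and $\|e_i\|_{\mathcal E}\le1$. Let $t_j=2^{-j(a+1/p)}$. By (1) and Hölder's inequality, every $x\in\Omega_1^\alpha$ satisfies $|u_i|\le1$ and

$$2^{-j}\sum_{i\in I_j}u_i^2\le t_j^2,\qquad\Big\|\sum_{i\ge2^J}u_ie_i\Big\|_{\mathcal E}\le\sum_{j\ge J}2^{j/p}t_j\le C2^{-Ja}.\tag{4}$$

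We also use the elementary bound

$$\sum_{j:\,2^j\le k}2^j\{1+\log(k/2^j)\}\le Ck.\tag{5}$$

**Lemma 1 (Classical covering bound).** *For $k\ge2$, the ball $\Omega_1^\alpha$ splits into at most $e^{Ck}$ Borel cells of $\mathcal E$-diameter at most $Ck^{-a}$.*

*Proof.* Let $h=k^{-a-1/p}$. Group the points according to the integers $\lfloor u_i/h\rfloor$ in the blocks with $2^j\le k$. In block $j$, these integers have mean absolute value at most $1+(k/2^j)^{a+1/p}$. They therefore take at most $\{C(k/2^j)^{a+1/p}\}^{2^j}$ joint values, and (5) bounds the number of cells. By (1) and (4), each cell has diameter at most $h\sum_{2^j\le k}2^{j/p}+Ck^{-a}\le Ck^{-a}$. □

## B APPROXIMATION ERROR ANALYSIS

### B.1 Bias caused by independent perturbations

The next two lemmas hold in any Banach space $\mathcal E$, for any finite family of vectors $e_i$ of norm at most one.

**Lemma 2.** *Let $1<\beta\le2$, $\Psi\in\mathcal H^\beta(\mathcal E)$, and $\xi=\sum_i\xi_ie_i$ with independent centered $\xi_i$. Then*

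$$\|\mathbb E\Psi(x+\xi)-\Psi(x)\|\le B_0\sum_i\mathbb E|\xi_i|^\beta.$$

*Proof.* Add the terms $\xi_ie_i$ one at a time and apply (3) at each step. By independence, each linear term has mean zero. □

**Lemma 3 (Approximate deconvolution).** *Let $\beta>2$, and let $\xi=\sum_i\xi_ie_i$ with independent $\xi_i\sim N(0,\sigma_i^2)$. Put $\eta^2=\sum_i\sigma_i^2>0$. For every $\Psi\in\mathcal H^\beta(\mathcal E,\mathcal Y;B_0)$ there is $\tilde\Psi\in\mathcal H^\beta(\mathcal E,\mathcal Y;CB_0)$ such that*

$$\sup_x\|\mathbb E\tilde\Psi(x+\xi)-\Psi(x)\|\le CB_0\eta^\beta.$$

*The constant $C$ depends only on $\beta$.*

*Proof.* Let $\partial_i$ be the derivative along $e_i$, and define

$$P_tf(x)=\mathbb Ef(x+\sqrt t\,\xi),\qquad\bar P=\int_0^1P_t\,dt,\qquad L=\tfrac12\sum_i\sigma_i^2\partial_i^2.$$

The heat equation gives $P_1\Psi=\Psi+\bar PL\Psi$.

*Step 1: a bounded substitute for $L$.* Fix $\chi\in C_c^\infty(-1,1)$ with $\int\chi=1$ and $\int t^l\chi(t)\,dt=0$ for $1\le l\le s$. We mollify each term of $L$ in its own direction only:

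$$L_\eta f(x)=\frac12\sum_i\frac{\sigma_i^2}{\eta^2}\int\chi''(t)f(x+t\eta e_i)\,dt=\frac12\sum_i\sigma_i^2\int\chi(t)\,\partial_i^2f(x+t\eta e_i)\,dt.$$

The second expression follows by integration by parts when $f$ is twice continuously differentiable. Applying (3) to $\partial_i^2\Psi\in\mathcal H^{\beta-2}(\mathcal E)$ in that expression gives

$$\|(L-L_\eta)\Psi\|_\infty\le CB_0\eta^\beta.\tag{6}$$

By the first expression, $L_\eta$ is convolution with a signed measure of total variation at most $C$, supported in the ball of radius $\eta$. By the second, it lowers the degree of polynomials. Hence $L_\eta^{s+1}$ annihilates the Taylor polynomial in (3). Its measure is supported in the ball of radius $(s+1)\eta$, so

$$\|L_\eta^{s+1}\Psi\|_\infty\le CB_0\eta^\beta.\tag{7}$$

*Step 2: inversion.* Let $G=\sum_{l=0}^s(-\bar PL_\eta)^l$ and $\tilde\Psi=G\Psi$. The operator $G$ is convolution with a measure of total variation at most $C$, so $\tilde\Psi$ lies in the stated class. Convolutions commute, and $P_1\Psi=(I+\bar PL_\eta)\Psi+\bar P(L-L_\eta)\Psi$. Therefore

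$$P_1\tilde\Psi=\Psi-(-\bar P)^{s+1}L_\eta^{s+1}\Psi+G\bar P(L-L_\eta)\Psi.$$

Since $\bar P$ is a contraction in the supremum norm, (6) and (7) complete the proof. □

### B.2 Proof of Theorem 1

The map $\Psi(R\,\cdot)$ lies in the class with bound $B_0R^\beta$, so we may take $R=1$. Fix $x\in\Omega_1^\alpha$.

*Step 1: choose the scales.* Let

$$h=k^{-\theta-1/q},\qquad J=\lceil(\theta/a)\log_2k\rceil,\qquad\mu_j=\min\{1,t_j/h\},\qquad k_j=2^j\mu_j.$$

We claim that

$$\sum_{j<J}k_j^{1/q}\le Ck^{1/q},\qquad\text{and hence}\qquad\sum_{j<J}k_j\le Ck.\tag{8}$$

Three cases cover all noncritical parameters.

* If $q=p$, then $\theta=a$, so $2^J\le2k$, and $k_j\le2^j$ suffices.
* If $a>1/p'$, then $k_j=k\min\{2^j/k,(2^j/k)^{1/p'-a}\}$. These terms decay geometrically on both sides of $2^j=k$.
* If $a<1/p'$, then $k_j\le2^{j(1/p'-a)}/h$. This bound grows geometrically in $j$. For $j<J$ it is at most $k^{(\theta/a)(1/p'-a)+\theta+1/q}=k^{1/q'+1/q}=k$.

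*Step 2: randomize the first $J$ blocks.* For $i\in I_j$ with $j<J$, write $v_i=u_i/h$. We define independent variables $Z_i$ with mean $u_i$, and reference laws $Q_i$ that do not depend on $x$. Let $\rho_i$ be the squared $L^2(Q_i)$ norm of the density of $Z_i$ with respect to $Q_i$.

For $\beta\le2$, use random rounding: $\mathbb P(Z_i=lh)=(1-|v_i-l|)_+$ for $l\in\mathbb Z$. Let $Q_i$ give mass $\mu_j/(4l^2)$ to $lh$ for $l\ne0$, and mass $1-\pi^2\mu_j/12$ to zero. Since $\mathbb E|Z_i|=|u_i|$,

$$\rho_i\le\frac1{1-\pi^2\mu_j/12}+\frac4{\mu_j}\Big(\sum_l|l|\,\mathbb P(Z_i=lh)\Big)^2\le1+5\mu_j+\frac{4v_i^2}{\mu_j}.$$

For $\beta>2$, take $Z_i\sim N(u_i,\mu_jh^2)$. If $\mu_j<1$, take $Q_i=N(0,\mu_jh^2)$, which gives $\rho_i=\exp(v_i^2/\mu_j)$. If $\mu_j=1$, take the centered Cauchy law of scale $h$, which gives $\rho_i=\frac{\sqrt\pi}2(\frac32+v_i^2)$.

In both constructions, a block with $\mu_j<1$ satisfies, by (4),

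$$\sum_{i\in I_j}\log\rho_i\le5\sum_{i\in I_j}(\mu_j+v_i^2/\mu_j)\le10k_j.$$

A block with $\mu_j=1$ has $\rho_i\le6(1+v_i^2)$. By (4) and Jensen's inequality, it contributes at most $2^j\log\{6(1+t_j^2/h^2)\}$ to $\sum_i\log\rho_i$. Since $\theta+1/q\le a+1/p$, we have $t_j/h\le(k/2^j)^{a+1/p}$. These blocks therefore have $2^j\le k$, and (5) bounds their total contribution by $Ck$.

Identify the vector $(Z_i)$ with $Z=\sum_iZ_ie_i$. Let $\Lambda(x)$ be its density with respect to $Q=\bigotimes_iQ_i$. Together with (8), we have shown that

$$\|\Lambda(x)\|_{L^2(Q)}^2=\prod_i\rho_i\le e^{Ck}.$$

*Step 3: bound the bias.* Put $\xi_i=Z_i-u_i$ and $\xi=\sum_i\xi_ie_i$. We find $\tilde\Psi\in\mathcal H^\beta(\mathcal E,\mathcal Y;CB_0)$, independent of $x$, such that

$$\|\mathbb E\tilde\Psi(x+\xi)-\Psi(x)\|\le CB_0(hk^{1/q})^\beta=CB_0k^{-\beta\theta}.\tag{9}$$

If $\beta>2$, then $q=2$ and the law of $\xi$ does not depend on $x$. Lemma 3 applies with $\eta^2=h^2\sum_{j<J}k_j\le Ch^2k$.

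If $\beta\le2$, take $\tilde\Psi=\Psi$. Random rounding satisfies $|\xi_i|\le h$ and $\mathbb E|\xi_i|\le2|u_i|$, so (4) gives

$$\sum_{i\in I_j}\mathbb E|\xi_i|^q\le2h^qk_j.$$

When $\beta>p$, we have $q=\beta$, and Lemma 2 and (8) give (9). When $\beta\le p$, we have $q=p$. In this case (3) and $\mathbb E\xi=0$ bound the bias by $B_0\mathbb E\|\xi\|_{\mathcal E}^\beta$. By (1) and the inequalities of Jensen and Minkowski, this is at most $B_0\{\sum_{j<J}(2h^pk_j)^{1/p}\}^\beta$. Again (8) gives (9).

*Step 4: treat the remaining blocks.* Let $x'$ be the part of $x$ in the blocks $J\le j<(s+1)J$, and $x''$ the part in later blocks. Then $x+\xi=Z+x'+x''$. By (4),

$$\|x'\|_{\mathcal E}\le Ck^{-\theta},\qquad\|x''\|_{\mathcal E}^{\beta\wedge1}\le Ck^{-\beta\theta}.$$

We drop $x''$ and expand in $x'$ by (3). With (9), this gives

$$\Big\|\Psi(x)-\int\sum_{l=0}^s\frac1{l!}\mathcal D^l\tilde\Psi(z)[(x')^l]\,\Lambda(x)(z)\,Q(dz)\Big\|\le CB_0k^{-\beta\theta}.\tag{10}$$

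Let $M(x)$ list the products $u_{i_1}\cdots u_{i_l}$ with $0\le l\le s$ and indices in the blocks of $x'$. It has at most $k^C$ entries, each bounded by one. Set $\Phi_k(x)=\Lambda(x)\otimes M(x)$, so that $\|\Phi_k(x)\|\le e^{Ck}$. This map is Borel because the densities are jointly measurable.

The integral in (10) equals $W\Phi_k(x)$, where $W$ is the integral operator with kernel $\mathcal D^l\tilde\Psi(z)[e_{i_1},\dots,e_{i_l}]/l!$. This kernel is bounded by $CB_0$, and $Q$ is a probability measure. Hence $\|W\|_{\rm HS}\le CB_0k^C$. □

### B.3 Proof of Corollary 1

Choose $k\asymp\epsilon^{-1/(\beta\theta)}$ so that the error in Theorem 1 is at most $\epsilon/8$, and put $A=e^{C_1k}$. By Lemma 1, $\Omega_1^\alpha$ has a net $T$ of radius $(\epsilon/8)^{1/(\beta\wedge1)}$ with $\log|T|\le\epsilon^{-C}$.

The dual Sudakov inequality (Pajor & Tomczak-Jaegermann, 1986) states that a Euclidean unit ball is covered by $\exp\{C(\mathbb E\|g\|/\delta)^2\}$ balls of radius $\delta$ in any seminorm, where $g$ is standard Gaussian. Apply it to the seminorm $\max_{x\in T}|\langle w,\Phi_k(x)\rangle|$ on the span of $\Phi_k(T)$. Here $\mathbb E\|g\|\le A\sqrt{2\log(2|T|)}$.

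The ball of radius $A$ thus splits into $\exp\{CA^4\epsilon^{-2}\log(2|T|)\}$ sets of diameter at most $\epsilon/4$ in this seminorm. Two functionals whose approximants lie in the same set differ by at most $3\epsilon/4$ on $\Omega_1^\alpha$. Hence $\log\log\mathcal N(\epsilon)\le Ck$.

For the reverse bound, take the $2^N$ functionals in (13) below, with $k=c\epsilon^{-1/(\beta\theta)}$ and $c$ small. Their pairwise distances exceed $2\epsilon$. □

## C GENERALIZATION ERROR ANALYSIS

We use a standard estimate for ridge regression and include its proof.

**Lemma 4.** *Let $\Phi$ be a measurable map into a separable Hilbert space, with $\|\Phi\|\le n^{1/24}$. Put $\lambda=n^{-1/3}$. Let $\hat W$ minimize the empirical mean of $\|W\Phi(x)-y\|^2$ plus $\lambda\|W\|_{\rm HS}^2$. Then*

$$\mathbb E\|\hat W\Phi-\Psi_0\|_{L^2(\nu)}^2\le2\inf_W\big\{\|W\Phi-\Psi_0\|_{L^2(\nu)}^2+n^{-1/3}\|W\|_{\rm HS}^2\big\}+2n^{-1/6}\,\mathbb E\|y\|^2.$$

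*Proof.* Let $W_\lambda$ minimize the population criterion. It attains the infimum above, and comparison with $W=0$ gives $\mathbb E\|y-W_\lambda\Phi\|^2\le\mathbb E\|y\|^2$.

Let $\hat\Sigma$ be the empirical mean of $\Phi\otimes\Phi$. By the two normal equations, $(\hat W-W_\lambda)(\hat\Sigma+\lambda)$ is the centered empirical mean of $(y-W_\lambda\Phi)\otimes\Phi$. Consequently

$$\mathbb E\|\hat W-W_\lambda\|_{\rm HS}^2\le\frac{n^{1/12}\,\mathbb E\|y\|^2}{n\lambda^2}.$$

Multiply by $\sup\|\Phi\|^2\le n^{1/12}$ and apply the triangle inequality. □

**Proof of Theorem 2.** Let $k=(\log n)/(24C_1)$ and $R(x)=\max\{1,\lceil\|x\|_{\mathcal X^\alpha}\rceil\}$. In the countable direct sum of copies of $\mathcal F_k$, let $\Phi(x)$ equal $\Phi_k(x/R(x))$ in copy $R(x)$ and zero elsewhere. Define $\hat\Psi_n=\hat W\Phi$ as in Lemma 4.

Put $R_n=\lceil\kappa\log n\rceil$. Let $W$ act on each copy $R\le R_n$ by the operator that Theorem 1 provides for radius $R$, and let it vanish on the other copies. Then $\|W\|_{\rm HS}^2\le B_0^2R_n^{2\beta+1}n^{1/12}$. Markov's inequality gives $\nu(R(x)>R_n)\le2/n$, so

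$$\|W\Phi-\Psi_0\|_{L^2(\nu)}^2\le CB_0^2k^{-2\beta\theta}\,\mathbb E_\nu R(x)^{2\beta}+2B_0^2/n.$$

The moment is bounded uniformly over $\mathcal P_\alpha(\kappa)$, and Lemma 4 gives the result.

For critical parameters, decrease $\alpha$ slightly. This enlarges $\mathcal P_\alpha(\kappa)$, makes the parameters noncritical, and changes $\theta$ by an arbitrarily small amount. □

## D MINIMAX LOWER BOUND

On $\mathbb R^D$, write $|z|_p=(D^{-1}\sum_i|z_i|^p)^{1/p}$. We assign arbitrary labels to exponentially many sign vectors by means of ridge functions. A smooth cutoff confines the construction to a region where few ridge functions are active at once.

**Lemma 5 (Random code).** *Fix at most two exponents $t\in[2,\infty)$. There is $C_0\ge40$ such that, whenever $k\ge1$ and $D\ge C_0k$, there are $N=\lceil e^k\rceil$ vectors $w_l\in\{\pm1\}^D$ whose functionals $g_l(z)=D^{-1}\langle w_l,z\rangle$ satisfy:*

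*(i) $|g_l(w_m)|\le1/2$ for $l\ne m$;*

*(ii) for each fixed $t$, every $z$ and every $1\le r\le N$, the $r$-th largest of the numbers $|g_l(z)|$ is at most $C_0\{r^{-1/2}+(k/D)^{1/t}\}|z|_{t'}$.*

*Proof.* Choose all signs independently and uniformly. By Hoeffding's inequality, (i) fails with probability at most $N^2e^{-D/8}\le e^{-1}$.

Let $Y$ be a sum of $r$ independent signs, and put $V=|Y|^t/(4r^{t-1})$. Since $|Y|\le r$, we have $V\le Y^2/(4r)$. The tail bound $\mathbb P(|Y|\ge y\sqrt r)\le2e^{-y^2/2}$ then gives

$$\mathbb Ee^V\le1+\mathbb E[Ve^V]\le\exp(Cr^{1-t/2}).$$

Consider a fixed signed sum of $r$ distinct vectors $w_l$. Its $D$ coordinates are independent copies of $Y$. By the exponential Markov inequality,

$$\Big|\sum\pm w_l\Big|_t^t\le4Cr^{t/2}+24r^tk/D$$

with probability at least $1-e^{-6kr}$. There are at most $(2N)^r\le e^{3kr}$ such sums. The total failure probability is at most $e^{-1}+2\sum_{r\ge1}e^{-3kr}<1$.

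To obtain (ii), pair $z$ with the signed sum that corresponds to its $r$ largest values $|g_l(z)|$, apply Hölder's inequality, and divide by $r$. □

**Lemma 6 (Smooth interpolation of labels).**

*(i) There are $c,C_2>0$ with the following property. Let $k\ge1$ and $D\ge C_2k$, and assume $D\le2C_2k$ if $p=1$. There are $N=\lceil e^k\rceil$ vectors $w_l\in\{\pm1\}^D$ such that, for every $S\subset\{1,\dots,N\}$, some $f_S\in\mathcal H^\beta((\mathbb R^D,|\cdot|_p),\mathbb R;1)$ satisfies*

$$f_S(w_l)=\Delta\,\mathbb 1\{l\notin S\},\qquad\Delta=c\min\{1,D^{1/p'}k^{-1/q'}\}^\beta.$$

*(ii) For each $\rho\ge1$ there is $C_3$ such that, for $C_3k\le D\le2C_3k$, the same holds with $\Delta=c$ and $f_S\in C^{s+1}(\mathbb R^D)$, if the bounds of Definition 1 are required only on $\{|z|_2\le\rho\}$.*

*Proof.* For $\beta\le1$, part (i) is immediate. Lemma 5(i) gives $|w_l-w_m|_p\ge1/2$, so a constant multiple of $\min\{1,2\operatorname{dist}(z,\{w_l:l\in S\})\}$ works.

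Now let $\beta>1$, so that $q>1$. Apply Lemma 5 with the exponent $q'$, and also with $p'$ if $p>1$. Put

$$K=D/k,\qquad T=K^{1/q'}/(12C_0),\qquad O=\{z:|z|_q\le3T\}.$$

The choice $C_2=(12C_0)^{q'}$ ensures $T\ge1$.

*Step 1: few functionals are active on $O$.* Let $\mathcal L(z)=\{l:g_l(z)>1/2\}$. For $z\in O$ and $r\ge K$, the bound of Lemma 5(ii) with $t=q'$ is at most $2C_0K^{-1/q'}\cdot3T=1/2$. Hence $|\mathcal L(z)|\le K$.

Fix an integer $m\ge s+3$, with $m\ge p'$ if $p>1$. We claim that, for all $z\in O$ and all $y$,

$$\Big(\sum_{l\in\mathcal L(z)}|g_l(y)|^m\Big)^{1/m}\le C|y|_p.\tag{11}$$

If $K$ is bounded, as it is for $p=1$, this follows from $|g_l(y)|\le|y|_p$. If $p>1$, Lemma 5(ii) with $t=p'$ bounds the left side by

$$C_0\Big\{\Big(\sum_{r\ge1}r^{-m/2}\Big)^{1/m}+K^{1/m-1/p'}\Big\}|y|_p\le C|y|_p.$$

*Step 2: interpolate the labels.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Define

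$$V_S(z)=2\sum_{l\in S}(2g_l(z)-1)_+^m,\qquad F_S=\omega\circ V_S.$$

These functions are in $C^{s+1}(\mathbb R^D)$, and Lemma 5(i) gives $F_S(w_l)=\mathbb 1\{l\notin S\}$. For $z\in O$ and $1\le i\le s+1$, Hölder's inequality and (11) give

$$|\mathcal D^iV_S(z)[y_1,\dots,y_i]|\le CV_S(z)^{1-i/m}\,|y_1|_p\cdots|y_i|_p.$$

The derivatives of $\omega$ vanish on $[2,\infty)$. By the chain rule, the derivatives of $F_S$ up to order $s+1$ are therefore bounded by $C$ on the convex set $O$, with respect to $|\cdot|_p$.

*Step 3: cut off.* Let $G(z)=\omega(|z/T|_q^q)$. It equals one at every $w_l$ and vanishes when $|z|_q\ge2T$. We check that $G\in\mathcal H^\beta$ for the norm $|\cdot|_q/T$, with a bound independent of $D$.

For $q=2$, this follows from the chain rule at every order. For $q<2$, we have $\beta\le q$. The derivative of the $q$-th power of the norm is bounded on bounded sets, and it is $(q-1)$-Hölder because

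$$\big||u|^{q-1}\operatorname{sgn}u-|v|^{q-1}\operatorname{sgn}v\big|\le2|u-v|^{q-1}.$$

Thus $G\in\mathcal H^q$, and hence $G\in\mathcal H^\beta$.

Define $\|y\|_*=\max\{|y|_p,|y|_q/T\}$. The derivatives of $GF_S$ up to order $s$ are bounded everywhere for this norm, which gives the Hölder bound for pairs at distance greater than one. If two points are at distance at most one and one of them lies in the support of $G$, then both lie in $O$, where Leibniz's rule applies. So $GF_S$ belongs to $\mathcal H^\beta$ for $\|\cdot\|_*$, with bound $C$.

Finally, $|y|_q\le D^{1/p-1/q}|y|_p$ implies

$$\|y\|_*\le C\max\{1,k^{1/q'}D^{-1/p'}\}\,|y|_p.$$

Thus $f_S=\Delta GF_S$ proves (i) when $c$ is small.

For (ii), with any $\beta>0$, perform Steps 1 and 2 with $q$ replaced by 2. Choose $C_3\ge C_0$ so large that $3T\ge\rho$, and take $f_S=cF_S$. □

**Lemma 7.** *Suppose that $N\ge2n$ points of $\Omega$ receive every labelling in $\{0,\Delta\}^N$ from real functions whose products with a fixed unit vector of $\mathcal Y$ lie in $\mathcal H$. Then $\mathcal R_n(\mathcal H,\mathcal P(\Omega))\ge\Delta^2/8$.*

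*Proof.* Let $\nu$ be uniform on the points, and draw the labelling uniformly. With probability at least $1-n/N\ge1/2$, the test point is absent from the sample. Its label is then independent of the data and has variance $\Delta^2/4$. □

**Proof of Theorem 3.** Since $\mathcal P(\Omega_R^\alpha)\subset\mathcal P_\alpha(\kappa)$ for $R=\kappa\log2$, it suffices to prove the second assertion.

Let $D=2^j$ be the smallest power of two that is at least $C_2k$ if $a\ge1/p'$, and at least $C_2k^{p'/q'}$ otherwise. Index $\mathbb R^D$ by $I_j$, put $\delta=2^{-\alpha}Rt_j$, and define

$$x^{(l)}=\delta\sum_{i\in I_j}w_{l,i}\,e_i,\qquad z(x)=(u_i/\delta)_{i\in I_j}.\tag{12}$$

Then $\|x^{(l)}\|_{\mathcal X^\alpha}\le2^{(j+1)\alpha+j\tau+j/2}\delta=R$. By (1), the linear map $z:\mathcal E\to(\mathbb R^D,|\cdot|_p)$ has norm at most $\Gamma:=CD^a\ge1$. Hence $\Gamma^{-\beta}f_S\circ z\in\mathcal H^\beta(\mathcal E,\mathbb R;1)$.

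For both choices of $D$, definition (2) gives $D^{-a}\min\{1,D^{1/p'}k^{-1/q'}\}\asymp k^{-\theta}$. After shrinking by a bounded factor, we obtain functionals $\tilde f_S\in\mathcal H^\beta(\mathcal E,\mathbb R;1)$ with

$$\tilde f_S(x^{(l)})=ck^{-\beta\theta}\,\mathbb 1\{l\notin S\},\qquad l\le N=\lceil e^k\rceil.\tag{13}$$

Multiply by $B_0$, take $k=\log(2n)$, and apply Lemma 7. □

## E PROOFS OF THEOREMS 4 AND 5

### E.1 Proof of Theorem 4

*Upper bound.* Rescale the partition of Lemma 1 to $\Omega_R^\alpha$. On each nonempty cell, use the Taylor polynomial of $\Psi_0$ at a point of that cell. The ball is convex, so (3) bounds the error by $Ck^{-a\beta}$.

In each polynomial, replace $x$ by its first $\lceil k^{s+1}\rceil$ coordinates. By (4), this changes the value by at most $Ck^{-a(s+1)}\le Ck^{-a\beta}$. The result is a linear combination, with bounded coefficients, of at most $e^{Ck}$ bounded features, each a cell indicator times a monomial. Lemma 4 with $k=c\log n$ and $c$ small gives the bound.

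*Lower bound.* Use (12) with a power of two $D\in[C_3k,2C_3k]$. By (4), $z$ maps $\Omega_R^\alpha$ into $\{|z|_2\le2^\alpha\}$. Lemma 6(ii) with $\rho=2^\alpha$ therefore gives (13) in the local class, with $a$ in place of $\theta$. Lemma 7 completes the proof. □

### E.2 Proof of Theorem 5

Divide $[0,1]$ into $D$ equal intervals $A_i$, and let $e_i=D\mathbb 1_{A_i}$, so that $\|e_i\|_{L^1}=1$. Put $u_i=\int_{A_i}x$ and $x_D=\sum_iu_ie_i$. For every $x\in L^1$, we have $x_D\to x$ in $L^1$ as $D\to\infty$.

*Step 1: features that do not depend on $D$.* Let $x\in\Omega^0$. We construct a probability measure $Q$ and a density $\Lambda(x)\in L^2(Q)$. For each $D$, we also construct a random step function $Z=\sum_iZ_ie_i$ whose coordinates are independent with means $u_i$ under $\Lambda(x)Q$.

For $\beta>2$, let $Q$ be the law of Gaussian white noise $\mathbb W$ on $[0,1]$, and put

$$\Lambda(x)=\exp\{\sqrt k\,\mathbb W(x)-k\|x\|_{L^2}^2/2\},\qquad Z_i=\mathbb W(\mathbb 1_{A_i})/\sqrt k.$$

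Then $\langle\Lambda(x),\Lambda(x')\rangle=\exp(k\langle x,x'\rangle)$, and $Z_i\sim N(u_i,1/(kD))$ under $\Lambda(x)Q$. Lemma 3 applies with $\eta^2=1/k$. It gives $\tilde\Psi$, bounded by $CB_0$ and independent of $x$, such that

$$\|\mathbb E_Q[\Lambda(x)\tilde\Psi(Z)]-\Psi_0(x_D)\|\le CB_0k^{-\beta/2}.$$

For $1<\beta\le2$, let $Q$ be the law of two independent Poisson processes $\Pi^+$ and $\Pi^-$ of intensity $k$ on $[0,1]$. Let $\Lambda(x)$ be the density that changes their intensities to $k(1+x^+)$ and $k(1+x^-)$, where $x^\pm$ are the positive and negative parts of $x$. The exponential formula for Poisson processes gives

$$\langle\Lambda(x),\Lambda(x')\rangle=\exp\{k\langle x^+,x'^+\rangle+k\langle x^-,x'^-\rangle\}.$$

Put $Z_i=\{\Pi^+(A_i)-\Pi^-(A_i)\}/k$ and $\lambda_i=k\int_{A_i}(2+|x|)$, so that $\sum_i\lambda_i\le3k$. Under $\Lambda(x)Q$, the variable $k(Z_i-u_i)$ has first absolute moment at most $2\lambda_i$ and variance $\lambda_i$. By Hölder's inequality, its $\beta$-th absolute moment is at most $2\lambda_i$. Lemma 2, with $\tilde\Psi=\Psi_0$, gives

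$$\|\mathbb E_Q[\Lambda(x)\tilde\Psi(Z)]-\Psi_0(x_D)\|\le6B_0k^{1-\beta}.$$

*Step 2: upper bound in (i).* In both cases, $\Lambda$ is continuous on $L^2$ and $\|\Lambda(x)\|^2\le e^k$ on $\Omega^0$. The operator $W_Df=\mathbb E_Q[f\tilde\Psi(Z)]$ has Hilbert-Schmidt norm at most $CB_0$, uniformly in $D$.

For each fixed $\nu$ and $\Psi_0$, dominated convergence gives $\mathbb E_\nu\|\Psi_0(x_D)-\Psi_0(x)\|^2\to0$. Letting $D\to\infty$, we see that the infimum in Lemma 4, with $\Phi=\Lambda$, is at most

$$CB_0^2\big(k^{-\min\{\beta,2\beta-2\}}+n^{-1/3}\big).$$

This bound is uniform in $\nu$ and $\Psi_0$, and the estimator does not involve $D$. Take $k=(\log n)/12$.

*Step 3: lower bounds in (i).* The map from $x$ to its averages over the $A_i$ is a contraction from $L^p$ to $(\mathbb R^D,|\cdot|_p)$. The step functions with values $w_l$ lie in $\Omega^0$. Lemmas 6(i) and 7, with $k=\log(2n)$, bound the risk below by

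$$c\min\{1,D^{1/p'}k^{-1/q'}\}^{2\beta}.$$

For $p>1$, a sufficiently large $D$ makes this a constant. For $p=1$, it equals $ck^{-2\beta/q'}$. The exponent $2\beta/q'$ is zero for $\beta\le1$ and equals $\min\{\beta,2\beta-2\}$ for $\beta>1$.

*Step 4: proof of (ii).* Suppose that $\Omega$ is uniformly integrable, and let $\delta>0$. Choose $M\ge1$ such that the truncation $x^M$ of $x$ to $[-M,M]$ satisfies $\|x-x^M\|_{L^1}\le\delta$ on $\Omega$. Apply Steps 1 and 2 to $\Psi_0(M\,\cdot)$, with the feature $\Lambda(x^M/M)$. Since $\Psi_0$ is $B_0$-Lipschitz, we obtain $\limsup_n\mathcal R_n\le CB_0^2\delta^2$. Now let $\delta\to0$.

Conversely, suppose that $\Omega$ is not uniformly integrable. By the Kadec-Pełczyński theorem (Albiac & Kalton, 2006, Section 5.2), it contains a sequence $x^{(l)}$ with

$$\Big\|\sum_lb_lx^{(l)}\Big\|_{L^1}\ge c\sum_l|b_l|$$

for all finitely supported $(b_l)$. For each set $S$, the Hahn-Banach theorem gives a linear functional $\ell_S$ of norm at most $1/c$ with $\ell_S(x^{(l)})=\mathbb 1\{l\notin S\}$. A fixed multiple of $\sin\circ\ell_S$ belongs to $\mathcal H^\beta(L^1,\mathbb R;B_0)$. Lemma 7 then bounds $\mathcal R_n$ below by a positive constant for every $n$. □
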